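\documentclass[12pt]{article}
\usepackage[left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\arctanh}{arctanh}
\newcommand{\E}{\operatorname{E}}
\newcommand{\hE}{\hat{\mathrm{E}}\,}
\newcommand{\Prob}{\operatorname{P}}

\begin{document}

\title{A Least Squares Approach to the Consistency of Interaction Tests in Many Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simon and Tibshirani showed that thresholding differences of Fisher transformed correlations recovers all marginal interactions among $p$ sub-Gaussian features when $\log p/n\to0$. The usual way to prove such a result is to follow the sampling error through centering, scaling and the Fisher transformation in turn. We replace these three steps by one identity: the Fisher transform is half the log ratio of two least squares minima. Together with a Chernoff bound, which we prove in a few lines, this gives the theorem under its original assumptions, with an explicit finite sample bound. We also give a short proof of the companion theorem on the permutation null, including the restandardization which the original proof leaves out.
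\end{abstract}

\section{Introduction}\label{sec:intro}

A disease may alter the way two genes vary together without altering the average level of either. Looking for such changes means comparing a very large number of correlations, often on few patients, and one would like a transparent reason why this can work.

Suppose we have $2n$ independent observations $x_1,\ldots,x_{2n}$ on $p\geq2$ features. They fall into classes $G_1=\{1,\ldots,n\}$ and $G_2=\{n+1,\ldots,2n\}$, and are identically distributed within each class. In class $m$, let $\mu_{m(j)}$ and $\sigma_{m(j)}$ be the mean and standard deviation of feature $j$, and let $R_m$ and $\hat R_m$ be the population and sample correlation matrices. A pair $j<k$ has a \emph{marginal interaction} if $R_{1(j,k)}\neq R_{2(j,k)}$. The TMIcor procedure of \citet{ST} reports the pairs for which
\[
T_{(j,k)}=\arctanh\hat R_{1(j,k)}-\arctanh\hat R_{2(j,k)}
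\]
is large in absolute value, and estimates the false discovery rate (FDR) by permuting class labels. Their main result (Theorem 6.1) says that a fixed cutoff eventually separates the interacting pairs from the others. Their Theorem 6.2 says that the permuted statistics eventually all fall below that cutoff.

In this paper we give simpler proofs of both results. We first review the standard argument, then describe the identity which replaces its deterministic part, and compare the two. The theorems are stated in Section~\ref{sec:asymp}. The proofs, in Appendix A, rely on none of the works we cite.

\section{Existing Methods}\label{sec:exist}

\citet{ST} prove their main theorem with three lemmas. One gives separate tail bounds for sample means, standard deviations and inner products, quoting inequalities of Hoeffding and Bernstein type. Another passes from these to sample correlations. The third applies the mean value theorem to $\arctanh$.

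We know of no later proof of this particular theorem, but the first of these lemmas is easily shortened with standard tools. A product of sub-Gaussian variables is sub-exponential and stays so after centering, so Bernstein's inequality applies to it \citep[Chapter 2]{V}. Entrywise bounds of this kind are common in covariance estimation \citep{BL}. We take this streamlined argument as our benchmark.

Related results are known for Gaussian data. \citet[Lemmas 1 and 3]{KB} bound the error of a sample correlation from its exact density, and then use the mean value theorem to reach the Fisher scale. \citet[Lemmas 3.7 and 3.8]{Z} obtains the entrywise bound for correlations from a comparison of quadratic forms. This is closer in spirit to our argument, though it rests on a matrix deviation inequality and does not treat the Fisher transform.

\subsection{Absolute vs Relative Error}

All of these arguments bound the absolute error $|\hat R-R|$. On this route, once the raw sample moments are under control, one must still
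\begin{itemize}
\item correct the second moments for the estimated means;
\item control the effect of dividing by estimated standard deviations;
\item confine the sample correlations to an interval on which $\arctanh$ has bounded derivative, and carry the error through it.
\end{itemize}
Relative error is better suited to the problem. If two positive functions agree everywhere up to a factor $1\pm\epsilon$, then so do their minima, and a logarithm turns that factor into an additive error. As we now show, centering, scaling and transforming consist of nothing but minima and a logarithm.

\section{Proposal}\label{sec:prop}

Let $(U,V)$ have a nonsingular covariance matrix, with standard deviations $\sigma,\tau$ and correlation $\rho$. Minimizing first over $b$, and then at $a^2=\tau/\sigma$, we find
\begin{align*}
Q_\pm&:=\min_{a>0,\;b\in\mathbb R}\E\,(aU\pm V/a-b)^2\\
&\phantom{:}=\min_{a>0}\left(a^2\sigma^2+\tau^2/a^2\right)\pm2\rho\sigma\tau
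\;=\;2\sigma\tau(1\pm\rho).
\end{align*}
The standard deviations cancel from the ratio of the two minima, so
\begin{equation}\label{eq:id}
\arctanh\rho=\frac12\log\frac{Q_+}{Q_-}.
\end{equation}
This holds for an empirical distribution as well as for a population. Moreover, both minimize over the same family of functions, and no estimated quantity appears in that family.

Write $\hE$ for a sample average. The proof of the main theorem is then as follows.
\begin{enumerate}
\item By a Chernoff bound, the sample averages of $U,V,U^2,V^2,UV$ are near their expectations.
\item Hence $\hE f^2$ is within a factor $1\pm\epsilon$ of $\E f^2$ for each affine function $f$ of $(U,V)$. By \eqref{eq:id}, the Fisher transform is off by at most $\arctanh\epsilon$.
\item Sum the failure probabilities over classes and pairs.
\end{enumerate}

The inequality in step 2 is not new. Written in terms of angles it is the generalized Wielandt inequality of \citet{BH}, in the form given by \citet[Theorem 2.4]{LS}. The latter authors prove it by choosing a basis orthogonal for two inner products and differentiating an auxiliary function. Our contribution is to read it off from \eqref{eq:id}, with the centering included, and to use it in place of the error propagation of Section~\ref{sec:exist}. Step 1 is the classical exponential moment argument of Bernstein and Chernoff.

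For the permutation null we view a random permutation as a grouping of the observations into couples, followed by a fair coin toss within each couple. This device is also known; see \citet{D} and \citet[Section 6]{KBW}. It lets us apply step 1 directly to a permuted class.

\section{Comparisons}\label{sec:comp}

The table shows how each proof of the main theorem handles each task.

\begin{center}
\small
\begin{tabular}{llll}
\hline
 & Simon--Tibshirani & Benchmark & This paper\\
\hline
Moments & three tail calculations & quoted Bernstein bound & one Chernoff bound\\
Centering & error bound & error bound & identity \eqref{eq:id}\\
Scaling & error bound & error bound & identity \eqref{eq:id}\\
Transform & local derivative bound & local derivative bound & identity \eqref{eq:id}\\
\hline
\end{tabular}
\end{center}

Our probabilistic step is that of the benchmark, proved directly. The saving lies in the other three rows. We never bound the error of a sample standard deviation or of a sample correlation, and we need no margin between the sample correlations and $\pm1$.

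For the permutation theorem, \citet{ST} split each permuted class by class of origin, analyze the pieces separately, and use a further concentration inequality for their random sizes. With couples, the expected average product in either permuted class is exactly $(R_1+R_2)/2$, and these steps disappear. Here we do need one explicit bound on the effect of standardizing, because the data are standardized in one grouping and averaged in another.

\section{Asymptotics}\label{sec:asymp}

We use the assumptions of \citet{ST}. There are constants $C>0$, $\sigma_{\min}>0$ and $\rho_{\max}<1$, not depending on $n$ or $p$, such that for $m=1,2$, $i\in G_m$, all $j\neq k$ and all $u\geq0$,
\begin{equation}\label{eq:ass}
\Prob\left(|x_{ij}-\mu_{m(j)}|>u\right)\leq e^{1-u^2/C^2},\quad
\sigma_{m(j)}\geq\sigma_{\min},\quad
|R_{m(j,k)}|\leq\rho_{\max}.
\end{equation}
The tail condition concerns one feature at a time; we do not assume that the rows are jointly sub-Gaussian. Set
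\[
B=2C^2/\sigma_{\min}^2,\qquad \gamma=1-\rho_{\max},\qquad
\theta_{(j,k)}=\arctanh R_{1(j,k)}-\arctanh R_{2(j,k)}.
\]
The statistics are symmetric in $j,k$ and are not defined on the diagonal, so we consider $j<k\leq p$. A statistic which is undefined on a given sample is counted as violating any bound we claim for it.

\begin{theorem}\label{thm:con}
Assume \eqref{eq:ass}. For all $n$, $p$ and $h>0$,
\begin{equation}\label{eq:main}
\Prob\left(\max_{j<k}|T_{(j,k)}-\theta_{(j,k)}|>h\right)
\leq10p^2\exp\left[-n\left(\frac{\gamma\tanh(h/2)}{12B}\right)^2\right].
\end{equation}
In particular, suppose that $p=p_n$ with $\log p_n/n\to0$, and that every interacting pair has $|R_{1(j,k)}-R_{2(j,k)}|>\Delta_{\min}$. Fix $0<t<\Delta_{\min}$. Then, with probability tending to $1$, we have $|T_{(j,k)}|>t$ for all interacting pairs and $|T_{(j,k)}|\leq t$ for all other pairs.
\end{theorem}

The second assertion is Theorem 6.1 of \citet{ST}. The relaxations which they mention follow as well. By \eqref{eq:main} the uniform error is $O_p(\sqrt{\log p_n/n})$, so with $t=\Delta_{\min}/2$ the gap may shrink as long as $\Delta_{\min}/\sqrt{\log p_n/n}\to\infty$. The proof uses only the tails of the standardized features. It also treats the classes separately, so for unequal sizes \eqref{eq:main} holds with $n=\min(n_1,n_2)$.

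For Gaussian data the proof gives more: \eqref{eq:main} holds with $B=3$ and $\gamma=1$ for any correlations in $(-1,1)$, so no $\rho_{\max}$ is needed. We verify this just after the proof.

\subsection{Permutation Consistency}

Let $\hat x_{ij}$ be the data after centering and scaling each feature within its original class, using the sample variance with divisor $n$. Let $\pi$ be a uniform random permutation of $\{1,\ldots,2n\}$, independent of the data, and let $G_m^*=\pi(G_m)$. Define
\[
T^*_{(j,k)}=\arctanh\hat R^*_{1(j,k)}-\arctanh\hat R^*_{2(j,k)}.
\]
There are two choices for $\hat R^*_{m(j,k)}$. In the \emph{full} version, used by TMIcor, it is the sample correlation of $(\hat x_{ij},\hat x_{ik})$ over $i\in G_m^*$. In the \emph{simplified} version, analyzed by \citet{ST}, it is $\frac1n\sum_{i\in G_m^*}\hat x_{ij}\hat x_{ik}$.

\begin{theorem}\label{thm:perm}
Assume \eqref{eq:ass}. For either version, and all $n$, $p$ and $t>0$,
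\begin{equation}\label{eq:perm}
\sum_{j<k}\Prob\left(|T^*_{(j,k)}|>t\right)
\leq20p^2\exp\left[-n\left(\frac{\gamma\tanh(t/2)}{108B}\right)^2\right].
\end{equation}
In particular, if $\log p_n/n\to0$ then $\max_{j<k}|T^*_{(j,k)}|\leq t$ with probability tending to $1$.
\end{theorem}

This contains their Theorem 6.2. (The tail bound printed there, $1-e^{t^2/C}$, is negative; we read it as the sub-Gaussian condition of their Theorem 6.1, as their text indicates.) The left side of \eqref{eq:perm} is the expectation of the numerator of the permutation estimate of FDR at cutoff $t$. That numerator therefore tends to $0$ in mean, however many permutations are averaged.

\section{Discussion}

The Fisher transform is usually treated as a last obstacle in a consistency proof, because its derivative is unbounded. Identity \eqref{eq:id} shows that it is in fact the convenient scale: it converts a relative error in mean squares directly into an additive error, and it removes the unknown locations and scales while doing so. What remains of the main theorem is one tail bound for an average of independent variables. We have not tried to optimize the numerical constants.

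\section{Appendix A}

This appendix contains the proofs. Call a sample $(u_i,v_i)_{i\leq n}$ \emph{$\delta$-close to $\rho$} if the averages of the five monomials
\[
u,\quad v,\quad u^2,\quad v^2,\quad uv
\]
are within $\delta$ of $0,0,1,1,\rho$ respectively. Our first lemma says that such a sample has nearly the right Fisher transform.

\begin{lemma}\label{lem:ls}
Let $0<\epsilon<1$, $\gamma>0$ and $|\rho|\leq1-\gamma$. If a sample is $(\gamma\epsilon/3)$-close to $\rho$, then its correlation $\hat\rho$ is defined and $|\arctanh\hat\rho-\arctanh\rho|\leq\arctanh\epsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
Let $\E$ refer to any law with means $0$, variances $1$ and correlation $\rho$. For $f=c_0+c_1u+c_2v$ we have $\E f^2=\|c\|_2^2+2\rho c_1c_2\geq\gamma\|c\|_2^2$. Expanding the square,
\begin{equation}\label{eq:rel}
|\hE f^2-\E f^2|\leq\frac{\gamma\epsilon}{3}\|c\|_1^2\leq\gamma\epsilon\|c\|_2^2\leq\epsilon\E f^2.
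\end{equation}
In particular $\hE f^2>0$ for $c\neq0$, so the sample covariance is nonsingular and \eqref{eq:id} applies to the sample. Taking minima over $f=au\pm v/a-b$, we see from \eqref{eq:rel} that the sample minima $\hat Q_\pm$ satisfy $1-\epsilon\leq\hat Q_\pm/Q_\pm\leq1+\epsilon$. Thus
\[
|\arctanh\hat\rho-\arctanh\rho|
=\frac12\left|\log\frac{\hat Q_+/Q_+}{\hat Q_-/Q_-}\right|
\leq\frac12\log\frac{1+\epsilon}{1-\epsilon}=\arctanh\epsilon.\qedhere
\]
\end{proof}

Next we show that closeness is very likely. The observations need not be identically distributed, which will be useful for permutations.

\begin{lemma}\label{lem:tail}
Let $(U_i,V_i)_{i\leq n}$ be independent random vectors, each coordinate $W$ of which has mean $0$, variance $1$ and $\E e^{W^2/B}\leq4$. For $0<\delta\leq1$, the sample is $\delta$-close to $\frac1n\sum_i\E U_iV_i$ except with probability at most $10\exp[-n(\delta/4B)^2]$.
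\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By Jensen's inequality $e^{1/B}\leq4$. So the constant $W=1$ obeys the same exponential bound, and $B>1/2$. Fix one of the five monomials $g$, and let $Y_i=g(U_i,V_i)/B$. Then $Y_i=WW'/B$ with $W,W'\in\{1,U_i,V_i\}$, so $e^{|Y_i|}\leq\frac12(e^{W^2/B}+e^{W'^2/B})$ has expectation at most $4$. For $|\lambda|\leq1$ the exponential series gives
\[
\E e^{\lambda Y_i}\leq1+\lambda\E Y_i+\lambda^2\E e^{|Y_i|}\leq\exp\left(\lambda\E Y_i+4\lambda^2\right).
\]
Use this at $\pm\lambda$, where $\lambda=\delta/(8B)<1$. By independence and Markov's inequality,
\[
\Prob\left(\pm\sum_i(Y_i-\E Y_i)>\frac{n\delta}{B}\right)
\leq e^{4n\lambda^2-n\lambda\delta/B}=e^{-n\delta^2/(16B^2)}.
\]
Now sum over the five monomials and two signs.
\end{proof}

The main theorem follows by combining the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:con}]
Fix $j<k$, and for $i\in G_m$ put
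\begin{equation}\label{eq:std}
U_i=\frac{x_{ij}-\mu_{m(j)}}{\sigma_{m(j)}},\qquad
V_i=\frac{x_{ik}-\mu_{m(k)}}{\sigma_{m(k)}}.
\end{equation}
This changes no within-class correlation, in the sample or the population. If $W$ is one of these variables, then \eqref{eq:ass} gives $\Prob(e^{W^2/B}>y)\leq e/y^2$ for $y\geq1$. Integrating, $\E e^{W^2/B}\leq1+e<4$.

Take $\epsilon=\tanh(h/2)$ and $\delta=\gamma\epsilon/3$. By Lemmas~\ref{lem:tail} and~\ref{lem:ls},
\[
|\arctanh\hat R_{m(j,k)}-\arctanh R_{m(j,k)}|\leq h/2
\]
except with probability at most $10e^{-n\delta^2/(16B^2)}$. There are fewer than $p^2$ choices of $m$ and $j<k$, which proves \eqref{eq:main}.

Since $\arctanh$ has slope at least $1$, interacting pairs have $|\theta_{(j,k)}|>\Delta_{\min}$. All other pairs have $\theta_{(j,k)}=0$. The second assertion therefore follows from \eqref{eq:main} with $h=\min(t,\Delta_{\min}-t)$, as the right side tends to $0$ when $\log p_n/n\to0$.
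\end{proof}

For the remark on Gaussian data, let $\rho=R_{m(j,k)}$ and $V_i'=(V_i-\rho U_i)/\sqrt{1-\rho^2}$. Then $U_i,V_i'$ are uncorrelated standard normals, and $\E e^{U_i^2/3}=\sqrt3$. So Lemma~\ref{lem:tail} and \eqref{eq:rel} apply to them with $B=3$ and $\gamma=1$. But $(U,V')$ and $(U,V)$ have the same affine functions. Hence $|\hE f^2-\E f^2|\leq\epsilon\E f^2$ for every affine function of $(U,V)$, and this is all that the rest of the proof uses.

\subsection{Proofs of Permutation Results}

We first bound the effect of standardizing. The absolute value is inside the average, so the bound will survive any regrouping of the observations.

\begin{lemma}\label{lem:std}
Let a sample $(u_i,v_i)$ be $\delta$-close to some $\rho$, with $\delta\leq1/4$. Then its centered and scaled version $(\hat u_i,\hat v_i)$ is defined, and $\hE|g(u,v)-g(\hat u,\hat v)|\leq4\delta$ for each of the five monomials $g$.
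\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:std}]
The sample mean and variance of $u$ satisfy $|\bar u|\leq\delta$ and $0<1-\delta-\delta^2\leq s_u^2\leq1+\delta$, and likewise for $v$. Substituting $u=\bar u+s_u\hat u$ and $v=\bar v+s_v\hat v$,
\[
uv-\hat u\hat v=(s_us_v-1)\hat u\hat v+\bar us_v\hat v+\bar vs_u\hat u+\bar u\bar v.
\]
By Cauchy--Schwarz, $|\hat u\hat v|$, $|\hat u|$ and $|\hat v|$ have averages at most $1$. Hence
\[
\hE|uv-\hat u\hat v|\leq(\delta+\delta^2)+2\delta\sqrt{1+\delta}+\delta^2\leq4\delta.
\]
The same calculation covers $u^2$ on replacing $v$ by $u$, and covers $u$ on putting $1$ in place of $v,\hat v,s_v$ and $0$ in place of $\bar v$. The monomials $v^2$ and $v$ are symmetric to these.
\end{proof}

It remains to see that Lemma~\ref{lem:tail} applies to a permuted class.

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
Fix $j<k$ and define $(U_i,V_i)$ by \eqref{eq:std}. Put $\bar\rho=(R_{1(j,k)}+R_{2(j,k)})/2$, so that $|\bar\rho|\leq1-\gamma$. Take $\epsilon=\tanh(t/2)$ and $\delta=\gamma\epsilon/27$.

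Condition on the list of unordered couples $\{\pi(i),\pi(n+i)\}$, $i\leq n$. The orders within the couples are then independent fair coin tosses, independent of the data. So the vectors $(U_{\pi(i)},V_{\pi(i)})$, $i\leq n$, are independent, and the law of each is an equal mixture of the two laws in its couple. Mixing preserves the moment conditions of Lemma~\ref{lem:tail}. Each observation lies in exactly one couple, so the expected products average to $\bar\rho$. The same is true of the vectors $(U_{\pi(n+i)},V_{\pi(n+i)})$.

Apply Lemma~\ref{lem:tail} to $G_1,G_2$ and, conditionally, to $G_1^*,G_2^*$. Except with probability at most $40e^{-n\delta^2/(16B^2)}$, the $(U_i,V_i)$ are $\delta$-close to $R_{m(j,k)}$ on $G_m$ and $\delta$-close to $\bar\rho$ on $G_m^*$, for $m=1,2$. On this event, Lemma~\ref{lem:std} for $G_1$ and $G_2$ gives
\[
\frac1n\sum_{i=1}^{2n}\left|g(U_i,V_i)-g(\hat x_{ij},\hat x_{ik})\right|\leq8\delta
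\]
for each monomial $g$. So on each $G_m^*$ the sample $(\hat x_{ij},\hat x_{ik})$ is $9\delta$-close to $\bar\rho$, where $9\delta=\gamma\epsilon/3$. It follows that
\[
|\arctanh\hat R^*_{m(j,k)}-\arctanh\bar\rho|\leq\arctanh\epsilon=t/2,\qquad m=1,2.
\]
For the full version this is Lemma~\ref{lem:ls}. For the simplified version, $|\hat R^*_{m(j,k)}-\bar\rho|\leq\gamma\epsilon$ puts both ratios $(1\pm\hat R^*_{m(j,k)})/(1\pm\bar\rho)$ in $[1-\epsilon,1+\epsilon]$, and we take logarithms as in that lemma. Thus $|T^*_{(j,k)}|\leq t$ on this event. Summing the failure probabilities over the fewer than $p^2/2$ pairs gives \eqref{eq:perm}.
\end{proof}

\end{document}
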